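# On the Price of Stationarity in Finite-Horizon Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal behaviour in a finite-horizon Markov Decision Process (MDP) depends on the time left, yet many agents act on the current state alone. With $S$ states and non-negative rewards, the best known guarantee is that such stationary policies lose at most a factor $S^{O(S)}$. In this paper, we show that the worst-case loss is quasi-polynomial. We first prove that, for any horizon and any number of actions, some deterministic stationary policy is within a factor $\exp(O(\log^6 S))$ of optimal. We then construct MDPs in which every stationary policy, even a randomized one, loses a factor $\exp(\Omega(\log^2 S))$. Finally, for goal-oriented tasks whose optimal success probability is at least $1/S$, we show that the worst-case loss is $S^{\Theta(1)}$.

## 1 Introduction

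Reinforcement Learning (RL) agents are usually evaluated on episodes of fixed length. Even when the dynamics and rewards do not change over time, the optimal action does: a slow and safe route may be right early in an episode and useless near its end. Nevertheless, agents are often not told the time (Pardo et al., 2018), so their policies are *stationary*.

Stationary policies also matter in theory, because their number does not grow with the horizon. Li et al. (2021) exploit this to obtain a horizon-independent sample complexity. Their analysis shows that, for long horizons, the best stationary policy is within a factor $S^{O(S)}$ of optimal. Zhang et al. (2022) obtain a polynomial learning algorithm from polynomial comparisons for particular visitation counts. This leaves a basic question: how much can stationarity cost in general? To the best of our knowledge, neither a polynomial nor an exponential answer has been ruled out.

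We rule out both. Specifically, we provide:

- An upper bound of $\exp(O(\log^6 S))$ on the loss, for all MDPs with non-negative rewards and all horizons.
- A lower bound of $\exp(\Omega(\log^2 S))$, which already holds in goal-oriented MDPs.
- A guarantee of $(V^*/S)^{O(1)}$ for goal-oriented MDPs with optimal value $V^*$, together with examples showing that the dependence on $S$ is necessary.

## 2 Background

### 2.1 The Finite-Horizon Problem

An MDP has $S\ge2$ states, finitely many actions, transition probabilities $P(s'|s,a)$, rewards $r(s,a)\ge0$, an initial distribution, and a horizon $H\ge1$. The value of a policy is the expected sum of its first $H$ rewards. We write $V^*$ for the best value of any policy, and $V^{\rm st}$ for the best value of a deterministic stationary policy, i.e., a map from states to actions. The *price of stationarity* is the supremum of $V^*/V^{\rm st}$ over all MDPs with $S$ states and $V^*>0$.

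A *goal-oriented* MDP has an initial state $s_0$ and an absorbing goal $g\neq s_0$. The value of a policy is then its probability of reaching $g$ within $H$ steps.

We use the following standard fact: in a finite MDP, one deterministic stationary policy maximizes, from every state, the probability of ever reaching a given set (Puterman, 1994).

### 2.2 Clocks, Legs and Itineraries

To treat all horizons at once, we use a slower clock. Fix $\rho\in(0,1]$ and an integer $T\ge1$, and set
$$N=2S(T+1)^2,\qquad d=\lceil\log_2(T+1)\rceil .$$
The clock starts at zero. At each transition it independently advances by one, or *ticks*, with probability $\rho$. A *node* $(s,\tau)$ is a state together with a clock reading.

A *leg* $(u,v,t)$ is the task of going from $u$ to $v$ with the clock at most the *deadline* $t\in\mathbb Z_{\ge0}$. Let $W(u,v,t)$ be its optimal success probability. By the fact above, this is attained by a map from nodes to actions. Let $F(u,v,t)$ be the optimum over maps from states to actions.

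An *itinerary* is a sequence of consecutive legs from $s_0$ to $g$ whose deadlines sum to at most $T$. Each leg is marked either *open*, with value $W$, or *closed*, with value $F$. The value of a sequence of legs is the product of their values.

**Lemma 1 (Splitting and Gluing).**

1. $W(u,v,t+t')\le S\max_s W(u,s,t)\,W(s,v,t')$.
2. $W(u,v,0)=F(u,v,0)$ and $W(u,v,1)\le S\max_s F(u,s,1)\,F(s,v,0)$.
3. $F(u,w,t+t')\ge F(u,v,t)\,F(v,w,t')/S$.

*Proof.* For (1), condition on the state $s$ at which the clock first reads $t$, taking $s=v$ if $v$ is reached earlier. For (2), do the same with $t=1$, and note that a policy on nodes is stationary until the first tick.

For (3), let $\pi,\pi'$ attain the two factors, and suppose $p=F(v,w,t')>0$. For a set $B$ of states, let $f_B(s)$ be the probability that $\pi'$ goes from $s$ to $w$ within $t'$ ticks while staying in $B$. Starting from all states, repeatedly delete any $s\in B$ with $f_B(s)<p/S$. Conditioning on the first visit to $s$ shows that each deletion lowers $f_B(v)$ by less than $p/S$. Hence $v$ belongs to the final set $B$.

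Now play $\pi'$ on $B$ and $\pi$ elsewhere. This policy enters $B$ within $t$ ticks with probability at least $F(u,v,t)$. It then reaches $w$ within $t'$ more ticks with probability at least $p/S$. ∎

**Lemma 2 (Horizon Reduction).** *For every goal-oriented MDP and every $\kappa\ge\ln(2S^3)$, there are $\rho$ and $T\le32S^2\kappa$ such that*
$$W(s_0,g,T)\ge\frac{V^*}{2S^3},\qquad V^{\rm st}\ge F(s_0,g,T)-2S^3e^{-\kappa}V^* .$$

By Lemma 2 (proof in Appendix A.1), it suffices to compare $F$ with $W$ for a small $T$. By Lemma 1, we can do so by finding a valuable itinerary made of few legs, all closed.

## 3 Schedules as Potentials

Fix a leg $(u,v,t)$ with $t\le T$ and positive value, and set $q=W(u,v,t)/N$. Run an optimal policy $\pi^*$ on nodes until it first visits $v$. Some arrival reading, at most $t$, has probability at least $2S(T+1)q$. We *shorten* the leg by lowering $t$ to this reading, keeping $q$ unchanged.

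Let $\Omega$ be the set of positive-probability trajectories arriving at reading $t$. Whenever the trajectories of $\Omega$ through some node have total probability in $(0,q)$, delete them. Each node causes at most one deletion, so $\Omega$ remains non-empty. We call the states, nodes, and transitions between nodes that occur in the final $\Omega$ *live*.

For a live node, let $\alpha(s,\tau)$ be the probability that $\pi^*$ reaches it from $(u,0)$ through live transitions. Let $\beta(s,\tau)$ be the probability that $\pi^*$, started there, reaches $(v,t)$ through live transitions. By the strong Markov property,
$$\alpha(s,\tau)\,\beta(s,\tau)\ge q. \tag{1}$$

The *schedule* $\phi(s)$ is the least $\tau$ for which $(s,\tau)$ is live. In particular, $\phi(u)=0$ and $\phi(v)=t$. The *lags* of the leg are the numbers $\tau-\phi(s)$ over its live nodes. We abbreviate $\alpha(s)=\alpha(s,\phi(s))$ and $\beta(s)=\beta(s,\phi(s))$.

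A live transition $(s,\tau)\to(s',\tau+b)$ defines a *move* $(s,s',b)$, with *gain*
$$\phi(s')-\phi(s)-b. \tag{2}$$
In the *pruned model*, all actions are available, but the agent is killed whenever the outcome is not a move. The agent stops upon reaching $v$.

Equation (2) is the cost of time reshaped by the potential $\phi$ (Ng et al., 1999). As in finite-horizon analyses of shaping (Grześ, 2017; Canonaco et al., 2024), the sum along a trajectory telescopes, leaving only the potentials of its endpoints. From $u$ to $v$, the total gain is therefore exactly the time to spare.

A *replacement* of the leg is a sequence of consecutive legs from $u$ to $v$ whose open members have deadlines at most $t$. It *saves* $t$ minus the sum of its deadlines, which may be negative.

**Lemma 3 (Trading Time).** *For every lag $\delta$ there is a real number $c$ such that the leg has two replacements, each made of two open legs, that save $\delta$ and $-\delta$ and have values at least $qe^{c}$ and $qe^{-c}$, respectively.*

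*Proof.* Let $(s,\tau)$ and $(s,\tau+\delta)$ be live. The first replacement is $(u,s,\tau),(s,v,t-\tau-\delta)$, and the second is $(u,s,\tau+\delta),(s,v,t-\tau)$. By (1), the product of their values is at least $q^2$. ∎

Lags are what prevents $\pi^*$ from being stationary. Lemma 3 shows that they also let us absorb timing errors made in other legs.

## 4 Upper Bounds

We start with goal-oriented MDPs and then turn to general rewards.

### 4.1 Goal-Oriented MDPs

When the optimal value is not too small, it is enough to glue two discount-optimal policies.

**Theorem 1 (Polynomial Equivalence of Values).** *There is an absolute constant $C$ such that every goal-oriented MDP satisfies $V^{\rm st}\ge(V^*/S)^C$.*

*Proof.* We first show that every leg as in Section 3 satisfies $F(u,v,t)\ge q^{22}$. Note that $q\le1/(8S)$. Let $\sigma$ be the largest lag. If $\sigma=0$, then $\pi^*$ agrees on $\Omega$ with a stationary policy, and $F\ge q$.

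Suppose $\sigma>0$. The gain of a move is a difference of two lags, so it is at most $\sigma$. Let $G$ denote the total gain and, for $\theta\ge0$, define in the pruned model
$$Z_\theta(s)=\max_\pi\mathbb E^\pi_s\big[e^{\theta G}\,\mathbb I\{v\text{ is reached}\}\big].$$
Up to the factor $e^{\theta(t-\phi(s))}$, this is a reachability problem in which each tick kills with probability $1-e^{-\theta}$. Hence a deterministic stationary policy $\pi_\theta$ attains it, and it is continuous in $\theta$. By (1),
$$Z_\theta(s)\ge q,\qquad Z_\theta(u)\ge qZ_\theta(s),\qquad Z_\theta(u)\ge q^2e^{\theta\sigma}.$$
The last bound follows by reaching a state with lag $\sigma$ on schedule and continuing as if late.

Since $Z_0(u)\le1$, we can choose $\theta>0$ with $Z_\theta(u)=q^{-5}$. Then $e^{\theta\sigma}\le q^{-7}$, and $Z_\theta(s)\le q^{-6}$ for all live $s$. Define $z$ by $e^{\theta z}=q^{-4}$.

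Run $\pi_\theta$ from $u$, and let $p$ be the probability that its running gain reaches $z$. Stopping at that moment gives
$$q^{-5}\le q^{-4}+p\,e^{\theta(z+\sigma)}q^{-6},$$
so $p\ge q^{12}/2$. Therefore some live $s$ satisfies $F(u,s,\lfloor\phi(s)-z\rfloor)\ge q^{12}/(2S)$.

Now run $\pi_{\theta/2}$ from $s$. Trajectories with $G<-z$ contribute at most $q^2$ to $Z_{\theta/2}(s)\ge q$. By Cauchy–Schwarz, this policy reaches $v$ with $G\ge-z$ with probability at least $(q/2)^2/Z_\theta(s)\ge q^8/4$. Thus $F(s,v,\lfloor t-\phi(s)+z\rfloor)\ge q^8/4$, and Lemma 1(3) yields $F(u,v,t)\ge q^{20}/(8S^2)\ge q^{22}$.

Finally, assume $V^*>0$ and apply Lemma 2 with $\kappa=K\ln(S/V^*)$. Since $N=O(S^5\kappa^2)$, we obtain $F(s_0,g,T)\ge K^{-44}(V^*/S)^{C'}$ for an absolute constant $C'$. If the constant $K$ is large enough, the error term of Lemma 2 is at most half of this. ∎

Theorem 1 does not bound the ratio $V^*/V^{\rm st}$, since a single spare unit of time may cost an arbitrarily large factor in probability. To bound the ratio, we make the timing errors of different legs cancel exactly.

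**Proposition 1 (Closing All but a Few Legs).** *Consider an itinerary of positive value with $n$ open legs. By substituting at most three legs for each open leg, we can obtain an itinerary with $O(d^4)$ open legs. The largest open deadline does not increase, and the value decreases by a factor of at most $N^{3n}e^{2d^2}$.*

The number of legs left open by Proposition 1 (proof in Appendix A.2) does not depend on $n$. The proof sets aside a small reserve of legs whose lags generate all other lags. This turns gains into vectors of dimension at most $d$. Given a price for these vectors, each remaining leg proposes a stationary policy. Brouwer's theorem then provides a price at which the proposals almost cancel, and the reserve absorbs the remainder.

**Theorem 2 (Price of Stationarity in Goal-Oriented MDPs).** *There is an absolute constant $C$ such that every goal-oriented MDP satisfies $V^{\rm st}\ge V^*\exp(-C\ln^6S)$.*

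*Proof.* Assume $V^*>0$, and take $\rho$ and $T$ from Lemma 2 with $\kappa=K\ln^6S$. Start from the single open leg $(s_0,g,T)$. In each round, split every open leg with deadline $t\ge2$ into legs with deadlines $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ by Lemma 1(1). Then apply Proposition 1.

Every round involves $O(d^4)$ open legs. It therefore adds $O(d^4)$ legs and loses a factor $N^{O(d^4)}$. After $d$ rounds, all open deadlines are at most one, and Lemma 1(2) closes these legs. Gluing the resulting $O(d^5)$ legs by Lemma 1(3) gives
$$F(s_0,g,T)\ge N^{-O(d^5)}\,W(s_0,g,T).$$
Both $d$ and $\ln N$ are $O(\ln S+\ln K)$. Hence the right-hand side is at least $V^*\exp(-O(\ln^6S+\ln^6K))$. If the constant $K$ is large enough, the error term of Lemma 2 is at most half of this. ∎

### 4.2 General MDPs

Since Theorem 2 is linear in $V^*$, it extends to arbitrary non-negative rewards without any normalization.

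**Corollary 1 (Price of Stationarity in General MDPs).** *Every MDP with non-negative rewards satisfies $V^{\rm st}\ge V^*\exp(-O(\ln^6S))$.*

*Proof.* Add an initial state, and one step, to draw from the initial distribution. Add also a goal, to which the pair $(s,a)$ leads with probability $\eta\,r(s,a)$. Otherwise, the pair behaves as before. A policy of value $V$ now succeeds with probability $\eta V+O(\eta^2)$, uniformly over policies. Apply Theorem 2, divide by $\eta$, and let $\eta\to0$. ∎

## 5 Lower Bounds

### 5.1 The Tree Task

Fix $\varepsilon,p\in(0,1/2]$ and a complete binary tree of depth $J$. The agent starts at the root and has two actions at each vertex.

- *Skip* finishes the vertex.
- *Enter*, at a leaf, collects a token and finishes the leaf with probability $p$. Otherwise the agent fails.
- *Enter*, at an internal vertex, fails with probability $1-\sqrt{1-\varepsilon^2}$. Otherwise the agent moves to the left child with probability $2/3$ and to the right child with probability $1/3$.

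When a left child is finished, a fair coin decides whether the agent moves to its sibling or the parent is finished. When a right child is finished, so is its parent. The task ends when the root is finished, and failure is absorbing. Thus, entering a vertex leads to its left child, its right child, or both, with equal probabilities. Vertices are always visited in increasing preorder.

An agent that enters until it holds a token, and skips afterwards, ends with one token with probability
$$p(1-\varepsilon^2)^{J/2}\ge pe^{-\varepsilon^2J}. \tag{3}$$

**Lemma 4 (Stationary Policies in the Tree Task).** *Any stationary policy, possibly randomized, ends the task with at least one token with probability at most $2pe^{-\varepsilon J/64}$.*

The exponent in Lemma 4 (proof in Appendix A.3) is linear in $\varepsilon$, whereas the one in (3) is quadratic.

### 5.2 Turning Tokens into Time

**Theorem 3 (Necessary Losses).** *There is $c>0$ such that, for every large $S$, each of the following holds in some goal-oriented MDP with $S$ states:*

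1. *$V^*\ge1/6$ and $V^{\rm st}\le\exp(-c\sqrt{\ln S})$.*
2. *$V^*\ge1/S$ and $V^{\rm st}\le S^{-c}\,V^*$.*
3. *$V^*>0$ and $V^{\rm st}\le\exp(-c\ln^2S)\,V^*$.*

*These bounds also hold for randomized stationary policies.*

*Proof.* Place $m\le J$ tree tasks in series, with leaf probabilities $p_0,\dots,p_{m-1}$. Number their vertices $0,\dots,M-1$, task by task and in preorder, and give the goal the number $M$.

A transition from $k$ to $k'$ takes $2^m(k'-k)$ steps, or $2^i$ fewer if it collects a token in task $i$. These delays are implemented by deterministic chains of states. The MDP has $2^{O(J)}$ states, so we can take $J=\Theta(\ln S)$ and add unreachable states to obtain exactly $S$.

Set $H=2^mM-(2^m-1)$. If $K_i$ tokens are collected in task $i$, the agent succeeds exactly when it does not fail and
$$\sum_i2^iK_i\ge2^m-1. \tag{4}$$

With $m=1$ and $p_0=1/2$, Equation (3) and Lemma 4 give $V^*\ge e^{-\varepsilon^2J}/2$ and $V^{\rm st}\le e^{-\varepsilon J/64}$. Choosing $\varepsilon=J^{-1/2}$ proves the first claim. Choosing $\varepsilon=1/128$, for which $\varepsilon/64=2\varepsilon^2$, proves the second.

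For the third, take $m=J$, $\varepsilon=1/128$ and $p_i=\eta^{m2^i+1}$. Collecting one token per task shows that $V^*\ge\eta^{m2^m}e^{-\varepsilon^2J^2}$. By Lemma 4, a stationary policy succeeds with all $K_i\ge1$ with probability at most $\eta^{m2^m}2^Je^{-2\varepsilon^2J^2}$.

Every other successful trajectory satisfies
$$m\sum_i2^iK_i+\sum_iK_i\ge m2^m+1 .$$
This is immediate if (4) is strict. If (4) is an equality, then $\sum_iK_i>m$, because the binary expansion is the unique shortest way to write $2^m-1$ as a sum of powers of two.

Each such trajectory thus has probability at most $\eta^{m2^m+1}$, and their number does not depend on $\eta$. For small $\eta$, we conclude that $V^*/V^{\rm st}\ge2^{-J-1}e^{\varepsilon^2J^2}$. ∎

Corollary 1 and Theorem 3(3) place the price of stationarity between $\exp(\Omega(\log^2S))$ and $\exp(O(\log^6S))$. Theorems 1 and 3(2) show that it is $S^{\Theta(1)}$ on goal-oriented MDPs with $V^*\ge1/S$. In particular, the very small probabilities in the last construction cannot be avoided.

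## 6 Related Works

The closest work is that of Li et al. (2021). They obtain the factor $S^{O(S)}$ by comparing the finite-horizon problem with one discounted problem. In contrast, we combine polylogarithmically many stationary policies, and we price a vector-valued version of time. Zhang et al. (2022) prove polynomial comparisons for the visitation counts that their algorithm needs. Theorem 3 shows that these cannot extend to all rewards. They also bound the effect of shortening the horizon by a fraction of order $1/S$, and Equation (5) below is a version of that observation.

Chatterjee and Doyen (2019) show that finding an optimal stationary plan for a fixed horizon is NP-complete, already in graphs. Scherrer and Lesner (2012) show that non-stationary policies reduce error propagation in discounted problems, where a stationary optimum exists. Our question is closer to the adaptivity gaps of Dean et al. (2008), except that our restricted agent still sees the state and only loses the clock.

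Several ingredients of Proposition 1 are classical. Generating integers from a set with distinct subset sums, and removing short relations from a progression, are standard in additive combinatorics (Tao and Vu, 2006). A similar counting argument underlies the integer Carathéodory bound of Eisenbrand and Shmonin (2006). The lattice rounding is that of Babai (1986), and the dynamic programming with non-negative matrices follows Veinott (1969). Equilibria in which only a few participants need rounding go back to the Shapley–Folkman lemma (Starr, 1969). Convex combinations of replacements need not be realizable in our setting, so we interpolate along trajectories instead.

## 7 Conclusions and Future Work

We have shown that the price of stationarity is quasi-polynomial in the number of states, uniformly over horizons and action sets. The exact power of $\log S$, between two and six, remains open. So does the worst stationary value when the optimal success probability is constant, which lies between $S^{-O(1)}$ and $\exp(-\Omega(\sqrt{\log S}))$. Finally, Theorem 2 relies on a fixed-point argument, and we do not know whether its guarantee can be attained in polynomial time.

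## A Proofs

### A.1 Proof of Lemma 2

Let $V(t)$ be the optimal probability of reaching $g$ within $t$ steps. We first show that
$$V(t)\le S^3\,V(t-\lfloor t/S\rfloor). \tag{5}$$
Let $k=\lfloor t/S\rfloor\ge1$, the case $k=0$ being trivial. A successful trajectory either arrives by step $t-k$, or is outside the goal at steps $0,k,\dots,(S-1)k$. In the latter case, it occupies some state $s$ at two steps $ik<jk$. For fixed $(s,i,j)$, this event has probability at most $V(t-k)$: a policy that finds itself in $s$ at step $ik$ can continue as if it were step $jk$. A union bound over at most $S^3$ events proves (5).

Let $D=\lfloor H/S\rfloor$. If $D\le16S\kappa$, take $\rho=1$ and $T=H$. Otherwise, take
$$\rho=16S\kappa/D,\qquad T=\lfloor\rho(H-D/2)\rfloor .$$
Since $H\le2SD$, we have $T\le32S^2\kappa$.

The number of ticks in $H-D$ steps is binomial with mean at most $T-1$, so its median is at most $T$. Running the optimal policy for $H-D$ steps and using (5) gives $W(s_0,g,T)\ge V^*/(2S^3)$.

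For $j\ge0$, the number of ticks in $H+jD$ steps has mean at most $2S\rho D(j+1)$. This mean exceeds $T$ by at least $\rho D(j+1)/2$. By the Chernoff bound, there are at most $T$ ticks with probability at most $e^{-\kappa(j+1)}$. Moreover, (5) gives $V(H+(j+1)D)\le S^{3(j+1)}V^*$.

Under a stationary policy, the ticks are independent of the states. The probability that it reaches $g$ after step $H$, but with the clock at most $T$, is therefore at most
$$V^*\sum_{j\ge0}(S^3e^{-\kappa})^{j+1}\le2S^3e^{-\kappa}V^*. \qquad ∎$$

### A.2 Proof of Proposition 1

Apply Section 3 to every open leg. After shortening, leg $i$ has value at least $q_i$, which is its original value divided by $N$. All norms below are Euclidean.

**Step 1: The reserve.** From the open legs, select a maximal *group* of distinct legs, with one lag each, such that the selected lags have distinct subset sums. The deadlines sum to at most $T$, so these subset sums lie in $\{0,\dots,T\}$ and the group has at most $d$ legs. By maximality, every lag of an unselected leg is a $\{0,\pm1\}$-combination of the selected lags.

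Remove the group and repeat until there are $16d^3+1$ groups, some possibly empty. Their legs form the *reserve*, and the other open legs are the *working legs*. Let $\Delta=(\delta_1,\dots,\delta_r)$, with $r\le d$, be the lags of the last group.

Assign $16d^2$ of the earlier groups to each coordinate $j$. The lag $\delta_j$ is a $\{0,\pm1\}$-combination of the lags of each such group. By Lemma 3, the group can thus save $\pm\delta_j$ with value at least $e^{\pm c}\prod q_i$, where $c$ depends on the group and the product runs over its legs.

Let $c_j$ be a median of these $16d^2$ numbers, and let $\mathbf c=(c_1,\dots,c_r)$. We use groups with $c\ge c_j$ to save $\delta_j$, and groups with $c\le c_j$ to save $-\delta_j$. Consequently, for every $\nu\in\mathbb Z^r$ with $|\nu|\le8d^2$,
$$\text{the reserve can save }\Delta\cdot\nu\text{ with value at least }e^{\mathbf c\cdot\nu}\prod_{\rm reserve}q_i. \tag{6}$$

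**Step 2: Vector-valued gains.** Call $\nu\in\mathbb Z^r$ a *relation* if $\Delta\cdot\nu=0$. Start from $U=\{0\}$. While some relation outside $U$ is within distance $4d$ of $U$, enlarge the real subspace $U$ by that relation. At the end:

- Every relation of norm at most $4d$ lies in $U$.
- Every point of $U$ is within $2d^2$ of an integer combination of the added relations. Indeed, rounding the coefficient of the last relation leaves a remainder within $2d$ of the previous subspace, and we iterate at most $d$ times.

Let $\Pi$ be the orthogonal projection onto $E=U^\perp$, and note that $\Delta\in E$. Set $\bar{\mathbf c}=\Pi\mathbf c$. We claim that, for every $X\in\Pi\mathbb Z^r$ with $|X|\le4d^2$,
$$\text{the reserve can save }-\Delta\cdot X\text{ with value at least }e^{-\bar{\mathbf c}\cdot X}\prod_{\rm reserve}q_i. \tag{7}$$
To see this, let $z$ maximize $\mathbf c\cdot z$ over $\{z\in U:|z|\le2d^2\}$. The affine space $-X+U$ contains an integer point. By the second property, it contains one of the form $\nu=-X+z+z'$ with $z'\in U$ and $|z'|\le2d^2$. Then $|\nu|\le8d^2$, $\Delta\cdot\nu=-\Delta\cdot X$, and $\mathbf c\cdot(z+z')\ge0$. Hence (6) implies (7).

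For each lag $\delta$ of a working leg, fix $\nu(\delta)\in\{0,\pm1\}^r$ with $\Delta\cdot\nu(\delta)=\delta$, taking $\nu(0)=0$. To a live transition $(s,\tau)\to(s',\tau')$ of that leg, assign the vector
$$x=\Pi\big(\nu(\tau-\phi(s))-\nu(\tau'-\phi(s'))\big).$$
Then $|x|\le2d$, and $\Delta\cdot x$ is the gain (2).

If two live transitions define the same move, their integer vectors differ by a relation of norm at most $4d$, which $\Pi$ annihilates. Thus $x=x(s,s',b)$ depends only on the move. Furthermore, the vectors telescope to zero along live transitions from $(u,0)$ to $(s,\phi(s))$.

**Step 3: The response of one leg to a price.**

*Claim. Fix a working leg $(u,v,t)$, a price $\xi\in E$, and $B>0$. There is a sequence $x_0=0,x_1,\dots,x_m$ in $\Pi\mathbb Z^r$, with steps of length at most $2d$, such that each $x_j$ has an associated replacement of at most three legs that saves $\Delta\cdot x_j$ and has value at least*
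$$(q/N)\,e^{-\xi\cdot x_j}. \tag{8}$$
*Moreover, at least one of the following holds:*

- *(a) the last replacement is a single closed leg;*
- *(b) the last replacement contains a leg with deadline $T+1$;*
- *(c) $\xi\cdot x_m>B$.*

To prove the claim, define for each live state $s\ne v$ and each action $a$
$$(A^ah)(s)=\sum_{\text{moves }(s,s',b)}P(s'|s,a)\,\rho_b\,e^{\xi\cdot x(s,s',b)}\,h(s'),$$
where $\rho_1=\rho$ and $\rho_0=1-\rho$. We first find a deterministic stationary policy $\pi$, a non-zero function $h\ge0$ on the live states, and a maximizer $\bar s$ of $\alpha(s)h(s)$, such that
$$h\le A^\pi h\text{ outside }v,\qquad\text{and either }h(v)=0\text{ or }\bar s=u. \tag{9}$$

Suppose that some $A^\pi$, restricted to the states other than $v$, has spectral radius at least one. Then its non-negative Perron eigenvector, extended by $h(v)=0$, satisfies (9).

Otherwise, every $\pi$ has a unique $h^\pi\ge0$ with $h^\pi(v)=1$ and $h^\pi=A^\pi h^\pi$ outside $v$. Choose $\pi$ maximizing $\sum_sh^\pi(s)$, and let $h=h^\pi$. We have $A^ah\le h$ for every action. If not, switching to a better action would increase the sum, since the restricted matrix $A$ of the new policy satisfies $(I-A)^{-1}=\sum_kA^k\ge I$.

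Let $s_j$, $\tau_j$ and $x_j$ be the state, clock reading and accumulated vector after $j$ steps in the pruned model. The process $e^{\xi\cdot x_j}h(s_j)$, set to zero upon killing, is then a non-negative supermartingale under every policy. Under $\pi^*$, it reaches $s$ from $u$ with accumulated vector zero with probability at least $\alpha(s)$. Optional stopping gives $h(u)\ge\alpha(s)h(s)$. Since $\alpha(u)=1$, we may take $\bar s=u$, which proves (9).

Now run $\pi$ from $\bar s$ in the pruned model, with the clock at zero. To step $j$, associate the replacement
$$(u,\bar s,\phi(\bar s))\ \text{open},\qquad(\bar s,s_j,\tau_j)\ \text{closed},\qquad(s_j,v,t-\phi(s_j))\ \text{open}.$$
It saves $\phi(s_j)-\phi(\bar s)-\tau_j=\Delta\cdot x_j$. By (1), its value is at least $q\,\alpha(\bar s)F(\bar s,s_j,\tau_j)/\alpha(s_j)$. It therefore satisfies (8) unless the step is *bad*, meaning that
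$$\alpha(\bar s)\,F(\bar s,s_j,\tau_j)\,e^{\xi\cdot x_j}<\alpha(s_j)/N .$$

Stop at the first step that is bad, or has $s_j=v$, $\tau_j=T+1$, or $\xi\cdot x_j>B$. By (9), the stopped process $e^{\xi\cdot x_j}h(s_j)$ has expectation at least $h(\bar s)>0$ at every step. We bound two contributions to this expectation.

- A bad stop at the node $(s,\tau)$ has probability at most $F(\bar s,s,\tau)$. By the choice of $\bar s$, the process there is at most $h(\bar s)/(NF(\bar s,s,\tau))$. All bad stops together thus contribute at most $S(T+2)h(\bar s)/N\le h(\bar s)/2$.
- Trajectories still running after $j$ steps contribute at most $e^B\max h$ times the probability of at most $T$ ticks in $j$ steps. This tends to zero.

Hence some trajectory stops, without any bad step, at a state where $h>0$. If that state is $v$, then $\bar s=u$ by (9), so both open legs are trivial and can be dropped. This gives (a). The other two stopping conditions give (b) and (c), and the claim follows.

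**Step 4: A price at which the responses cancel.** Number the working legs $1,\dots,n'$, and set
$$R=2d^2,\qquad\Lambda=\sum_{i\le n'}\ln(eN/q_i),\qquad f(\xi)=\frac{R\,(\xi+\bar{\mathbf c})}{\max\{1,|\xi+\bar{\mathbf c}|\}} .$$
Choose $\Theta$ so large that $\xi\cdot f(\xi)>\Lambda$ whenever $\xi\in E$ has norm $\Theta$. Let $\mathcal B$ be the closed ball of radius $\Theta$ in $E$, and let $B=\Lambda+R\Theta+1$.

For each $\xi'\in\mathcal B$, apply Step 3 to every working leg. Only finitely many vectors $x$ arise, so $|(\xi-\xi')\cdot x|<1$ holds for all of them when $\xi$ is near $\xi'$. These neighbourhoods cover $\mathcal B$. The barycentric coordinates of a sufficiently fine triangulation give continuous functions $\psi_1,\dots,\psi_K\ge0$ on $\mathcal B$ that sum to one. At most $d+1$ of them are positive at any point, and each set $\{\psi_k>0\}$ lies in one of the neighbourhoods.

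Let $\gamma_{ik}:[0,1]\to E$ be the polygonal path through the sequence of leg $i$ for that neighbourhood. It starts at zero. Whenever $\psi_k(\xi)>0$, the replacement at each vertex $x$ of this path has value at least
$$\frac{q_i}{eN}\,e^{-\xi\cdot x}. \tag{10}$$
Since values are at most one, every point $y$ of the path then satisfies
$$\xi\cdot y\ge-\ln(eN/q_i). \tag{11}$$

For each integer $i$, give the index $k$ the *score* $4^{ik}\psi_k(\xi)$. Let $k(i)$ have the largest score. Let $\omega_i$ be the ratio of the second-largest score to the largest, or zero if $K=1$. For each working leg, define
$$y_i(\xi)=\gamma_{i,k(i)}\big(\min\{1,\,2(1-\omega_i)\}\big).$$
This is continuous in $\xi$, because $k(i)$ changes only at ties, where the argument is zero and all the paths coincide.

At any $\xi$, all but $2d$ of the points $y_i(\xi)$ are at the end of their paths. Indeed, $k(i)$ is non-decreasing in $i$ and takes at most $d+1$ values, so it changes at most $d$ times. Whenever $k(i-1)=k(i)=k(i+1)$, we have $\omega_i\le1/4$.

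By (11), the continuous map $\xi\mapsto f(\xi)+\sum_iy_i(\xi)$ has positive inner product with $\xi$ on the boundary of $\mathcal B$. By Brouwer's theorem, there is $\xi\in\mathcal B$ with
$$\sum_iy_i(\xi)=-f(\xi). \tag{12}$$
This also holds trivially if $E=\{0\}$.

Round each of the at most $2d$ exceptional points to a nearest vertex of its path, moving it by at most $d$. Keep the other points at their last vertices, and let $X$ be the sum of all the resulting vertices. Then $|X+f(\xi)|\le R$, so $|X|\le4d^2$.

Replace each working leg according to its vertex, and replace the reserve according to (7). The savings $\Delta\cdot X$ and $-\Delta\cdot X$ cancel, so the deadlines still sum to at most $T$. In particular, no leg uses a last vertex of type (b). By (11) and (12), we also have $\xi\cdot y_i(\xi)\le R\Theta+\Lambda=B-1$, which excludes type (c) for the non-exceptional legs. These legs are therefore all of type (a), and hence closed. Only the reserve and the exceptional legs contribute open legs, which gives $O(d^4)$ of them.

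Finally, let $\theta=\xi+\bar{\mathbf c}$. By (7) and (10), the new legs have total value at least
$$(eN)^{-n}\,e^{-\theta\cdot X}\prod_{\rm open}q_i ,$$
where the product runs over the $n$ originally open legs. Moreover,
$$\theta\cdot X\le R|\theta|-\frac{R|\theta|^2}{\max\{1,|\theta|\}}\le R .$$
The original value of those legs was $N^n\prod q_i$. The loss is thus at most $(eN^2)^ne^R\le N^{3n}e^{2d^2}$. ∎

### A.3 Proof of Lemma 4

Each vertex is visited at most once, so a randomized stationary policy is a mixture of deterministic ones. Fix a deterministic one. For an agent placed at a vertex of height $j$, let $a$ be the probability of finishing that vertex, and let $b$ be the probability of finishing it with a new token. We prove by induction that
$$b\le2p\,(1-\varepsilon/64)^j\,(1-a^2),$$
which gives the lemma at the root.

If the policy skips, then $b=0$. If it enters a leaf, then $a=b=p\le1/2$, and the bound holds. Suppose that it enters an internal vertex whose children have pairs $(a_1,b_1)$ and $(a_2,b_2)$. Writing $\bar a=(a_1+a_2+a_1a_2)/3$, we have
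$$a=\sqrt{1-\varepsilon^2}\;\bar a,\qquad b\le\frac{b_1(1+a_2)+b_2(1+a_1)}3 .$$
By the induction hypothesis, $b\le2p(1-\varepsilon/64)^{j-1}Q$, where
$$Q=\tfrac13(1+a_1)(1+a_2)(2-a_1-a_2).$$

Let $w=\sqrt{(1+a_1)(1+a_2)}\in[1,2]$, so that $w^2=1+3\bar a$. The inequality of arithmetic and geometric means gives $Q\le\frac23w^2(2-w)$. Setting $y=1-\bar a^2$, we also have
$$y=\tfrac19(2-w)(2+w)(2+w^2)\le\tfrac83(2-w).$$
It follows that
$$y-Q\ge\tfrac19(2-w)^2(2+2w-w^2)\ge\tfrac29(2-w)^2\ge y^2/32 .$$

Now let $y'=1-a^2=y+\varepsilon^2(1-y)$, so that $y'-Q\ge y^2/32+\varepsilon^2(1-y)$.

- If $y\ge\varepsilon$, then $y'\le2y$, and the first term is at least $\varepsilon y'/64$.
- If $y<\varepsilon$, then $y'\le2\varepsilon$, and the second term is at least $\varepsilon y'/4$.

In both cases $Q\le(1-\varepsilon/64)(1-a^2)$, which completes the induction. ∎
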